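# How fast may the dimension grow in distributed online least squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan and Liu recently introduced a distributed recursive least squares algorithm for regression with infinitely many parameters, in which the working dimension $p_t$ is enlarged by zero padding. Every schedule $p_t=O(t)$ is admitted, but their bound gives vanishing average regret only when $p_t^2\log t=o(t)$. This paper determines the actual cost of a schedule for white regressors on a network of $n$ agents. The critical dimension is $t/\log t$. Vanishing average regret requires $p_t=o(t/\log t)$, and under smooth growth $p_t\sim\kappa nt/\log t$ the average regret converges almost surely to $\sigma^2(e^\kappa-1)$, where $\sigma^2$ is the noise variance. Under linear growth $p_t=\gamma nt+O(1)$ it diverges like $t^{\min(\gamma,1/\gamma)}$, or like $t/\log^2t$ when $\gamma=1$, with explicit constants. For $\gamma<1$, adding the same coordinates earlier, in doubling batches, reduces this power law to $O(\log t)$. The proofs rest on a finite-sample estimate for the small singular values of staircase random matrices that is uniform over all staircase shapes.

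## 1. Introduction

An online estimator for a model with infinitely many parameters must decide how many of them to carry at each time. We study this decision for $n$ agents observing
$$y_{k+1,i}=\phi_{k,i}^\top\theta+w_{k+1,i},\qquad i=1,\dots,n. \tag{1.1}$$

In fixed dimension, the almost sure theory of least squares (LS) goes back to Lai and Wei [1], and Xie, Zhang and Guo [2] extended it to networks. Dai, Wang and Guo [3] studied adaptive learning of large models by a single agent. The distributed method of [4] uses an increasing dimension $p_t$ and reprocesses the past data. Gan and Liu [5] removed the reprocessing by padding the estimate with zeros and the covariance with an identity block. For bounded adapted regressors, they bound the accumulated regret by $O(p_t^2\log t)$ plus a truncation term. This leaves open what happens between $\sqrt{t/\log t}$ and $t$.

For LS refitted on all the data, the answer with white regressors is well known. If $p_t/(nt)\to\gamma<1$, the variance part of the risk tends to $\sigma^2\gamma/(1-\gamma)$, and it blows up only at $\gamma=1$ [6]. Zero padding replaces the rectangular design by a staircase, and we show that this changes the answer completely.

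Limiting spectra are known for triangular and related matrices [7, 8, 9] and for dilations of a fixed Young diagram [10, 11]. In particular, [11] describes the limit by a scalar equation. Ridge regression with a variance profile is treated in [12], and [13] relates the peaks of the risk under a vanishing ridge to the zero pattern of the design. Our problem needs finer information than a limiting spectrum. In the usual normalization, the algorithm has a ridge of order $1/t$, at a point where the limiting density may be unbounded. Moreover, the critical staircases have a degenerate limit shape.

The contributions are as follows.

- **A formula for every schedule.** We express the estimation error and the regret through the root of one explicit equation (Theorems 4.6 and 4.8). The underlying random matrix estimate, Lemma 4.4, holds down to an unnormalized ridge of order one, with constants independent of the shape.

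- **The critical dimension.** No schedule with $p_t=O(t)$ has vanishing average regret unless $p_t=o(t/\log t)$. Smooth schedules reach this boundary, with no decay rate imposed on $\theta$, and we find the exact limit on the boundary (Theorem 4.10).

- **Linear growth and batching.** Steady linear growth makes the estimates diverge polynomially, even for arbitrarily small $\gamma$. Doubling reduces the average regret to $O(\log t)$. This order is optimal among schedules whose ratio $p_t/(nt)$ eventually stays in a compact subset of $(0,1)$ (Corollaries 4.7 and 4.9).

We assume independent regressors, so our upper bounds do not replace those of [5] under feedback. Our lower bounds do apply to the class considered there, because it contains independent random signs.

The main random matrix argument adds one row at a time while moving the ridge parameter. This idea comes from Cheng and Montanari [14], who treat identically distributed rows, and it is related to the random characteristics of [15]. Here we move the ridge so that one spectral quantity is conserved exactly.

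Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 contains the results and proofs, Section 5 gives an example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Matrix theory and moment bounds

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Vectors and Gram matrices are padded with zeros when dimensions differ.

A family of random variables is *moment-bounded* if it is bounded in $L^r$ for every finite $r$. The symbol $Y_k$ denotes a nonnegative moment-bounded sequence. Like the positive constants $c,C,C_r$, it may change from line to line.

**Lemma 2.1** (Whittle [16]). *Let $z$ have independent, centered, moment-bounded entries. For deterministic $a$ and $B$, and $r\ge2$,*
$$\|a^\top z\|_r\le C_r\|a\|,\qquad \|z^\top Bz-\mathbb E z^\top Bz\|_r\le C_r\|B\|_F .$$

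**Lemma 2.2.** *For every $\varepsilon>0$, almost surely $Y_t=o(t^\varepsilon)$ and $\sum_{k\le t}Y_k=o(t\log^\varepsilon t)$.*

*Proof.* Use Markov's inequality with a high moment and the Borel–Cantelli lemma. For the second claim, apply them to the moment-bounded averages $2^{-j}\sum_{k\le2^j}Y_k$. ∎

### 2.2. Communication topology

The agents communicate over a digraph with a stochastic weight matrix $\mathcal A=[a_{ij}]$. The entries of $\mathcal A^s$ are denoted by $a_{ij}^{(s)}$. The digraph is *balanced* if $\mathcal A$ is doubly stochastic. A single agent, $n=1$, is allowed.

### 2.3. System model

In (1.1) we take $\theta\in\ell^2$, which includes the summable parameters of [5]. We consider scalar outputs. The algorithm treats the components of a vector output separately, and their regrets add.

A *schedule* is a deterministic nondecreasing sequence of positive integers $p_k\to\infty$. The vector $\varphi_{k,i}$ consists of the first $p_k$ entries of $\phi_{k,i}$, and $\theta(k)$ consists of the first $p_k$ entries of $\theta$. The estimation error, the regret of [5], and its average are
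$$e_{t,i}=\|\hat\theta_{t,i}-\theta\|^2,\qquad R_{k,i}=\big(\phi_{k,i}^\top(\theta-\hat\theta_{k-1,i})\big)^2,\qquad \bar R_{t,i}=\frac1t\sum_{k=1}^tR_{k,i}.$$

## 3. Distributed estimation algorithm

We analyze the algorithm of [5] without modification.

**Algorithm 1.** Start from $P_{0,i}=I_{p_0}$ and deterministic $\hat\theta_{0,i}\in\mathbb R^{p_0}$. At time $k\ge1$, put $P^*_{k-1,i}=\operatorname{diag}(P_{k-1,i},I_{p_k-p_{k-1}})$.

*Step 1 (local update).*
$$\bar P_{k,i}^{-1}=(P^*_{k-1,i})^{-1}+\varphi_{k,i}\varphi_{k,i}^\top,\qquad \bar\theta_{k,i}=\hat\theta_{k-1,i}+\bar P_{k,i}\varphi_{k,i}(y_{k+1,i}-\varphi_{k,i}^\top\hat\theta_{k-1,i}).$$

*Step 2 (fusion).*
$$P_{k,i}^{-1}=\sum_ja_{ij}\bar P_{k,j}^{-1},\qquad \hat\theta_{k,i}=P_{k,i}\sum_ja_{ij}\bar P_{k,j}^{-1}\bar\theta_{k,j}.$$

Number the samples by $\ell=n(k-1)+j$, and set
$$z_\ell=\varphi_{k,j},\qquad \zeta_\ell=w_{k+1,j}+\sum_{q>p_k}\phi_{k,j}^{[q]}\theta^{[q]},\qquad W_N=\sum_{\ell\le N}z_\ell z_\ell^\top .$$
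For fixed $(t,i)$, let $\omega_\ell=a_{ij}^{(t-k+1)}\in[0,1]$ and $W^\omega=\sum_{\ell\le nt}\omega_\ell z_\ell z_\ell^\top$.

Step 1 gives $\bar P_{k,i}^{-1}\bar\theta_{k,i}=(P^*_{k-1,i})^{-1}\hat\theta_{k-1,i}+\varphi_{k,i}y_{k+1,i}$. Induction therefore yields
$$P_{t,i}=(I+W^\omega)^{-1},\qquad \hat\theta_{t,i}-\theta=b_{t,i}+\xi_{t,i}, \tag{3.1}$$
where
$$b_{t,i}=P_{t,i}\Big(\sum_ja_{ij}^{(t)}\hat\theta_{0,j}-\theta(t)\Big)+\theta(t)-\theta,\qquad \xi_{t,i}=P_{t,i}\sum_{\ell\le nt}\omega_\ell z_\ell\zeta_\ell .$$
Since $P_{t,i}\le I$, we have $\|b_{t,i}\|\le C$.

## 4. The main results

### 4.1. Assumptions

The following assumptions hold throughout.

**Assumption 4.1.** The variables $\phi_{k,i}^{[q]}$ and $w_{k+1,i}$ are mutually independent, centered and moment-bounded. Their variances are $1$ and $\sigma^2>0$, respectively.

**Assumption 4.2.** The digraph is strongly connected and balanced, and $a_{ii}>0$ for all $i$.

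**Remark 4.1.** The $\zeta_\ell$ involve only the noise and the discarded coordinates. They are therefore independent of each other and of all the $z_\ell$. They are moment-bounded by Lemma 2.1, with variances $\sigma^2+\rho_\ell$, where $\rho_\ell\downarrow0$. Also, $a_{ij}^{(s)}\to1/n$ geometrically, so
$$\sum_{\ell\le nt}|\omega_\ell-1/n|\le C. \tag{4.1}$$

### 4.2. Key lemmas

Put $p(0)=0$ and $p(u)=p_{\lceil u/n\rceil}$ for $u>0$. For real $N\ge0$ and $x>x_*(N):=\max_{0\le u\le N}(u-p(u))$, define
$$H(u,x)=x+p(u)-u,\qquad \psi_N(x)=\log x-\int_0^N\frac{du}{H(u,x)},$$
$$S_N(x)=\psi_N'(x)=\frac1x+\int_0^N\frac{du}{H(u,x)^2}.$$
On this range $\psi_N$ increases from $-\infty$ to $\infty$, and $S_N$ decreases. For $\lambda>0$, let $x(N,\lambda)$ solve $\psi_N(x)=\log\lambda$, and set
$$v(N,\lambda)=\partial_\lambda x(N,\lambda)-1=\frac1{\lambda S_N(x(N,\lambda))}-1,\qquad v_t=v(nt,n).$$
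At $N=nt$, the equation for $x$ is
$$x\prod_{k=1}^t\frac{x+p_k-nk}{x+p_k-n(k-1)}=\lambda. \tag{4.2}$$
A dot will denote differentiation in $s=\log\lambda$. The first two lemmas are deterministic.

**Lemma 4.1.** *For $x>x_*(N)$ and $0\le u\le N$, the following hold.*

(a) $e^{\psi_N(x)}\le 1/S_N(x)\le H(u,x)$. *In particular, $v\ge0$.*

(b) *$\log S_N$ is a $2$-Lipschitz function of $\psi_N$.*

(c) *The functions $x(N,\lambda)$ and $v(N,\lambda)$ are continuous in $N$. Away from the jumps of $p$, with $H=H(N,x(N,\lambda))$,*
$$\partial_Nx=\frac{\lambda(1+v)}{H}\in(0,1],\qquad |\partial_Nv|\le\frac2\lambda .$$
*In particular, $x(N,\lambda)\le\lambda+N$.*

(d) $\displaystyle \log(1+v(N,\lambda))\ge\int_0^N\frac{p(u)\,du}{(\lambda+N+p(u))^2}$.

*Proof.* Fix $x$. Monotonicity of $p$ gives $H(u')\le H(u)+u-u'$ for $u'\le u$. Integrating, we obtain
$$S_u\ge\frac1{H(u)}+\vartheta,\qquad \vartheta=\frac1x-\frac1{x+p(u)}\ge0 .$$
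Since $S_N\ge S_u$, this proves the second inequality in (a). Using also $H(u)\le x+p(u)$, we get
$$-\partial_u\log(e^{\psi_u}S_u)=\frac1H-\frac1{H^2S_u}\ge\frac{\vartheta}{1+H\vartheta}\ge\frac{p(u)}{(x+p(u))^2}. \tag{4.3}$$
As $e^{\psi_0}S_0=1$, the first inequality in (a) follows.

By (a), $0\le-S_N'=x^{-2}+2\int_0^N H^{-3}\le2S_N^2$, which gives (b). Implicit differentiation gives $\partial_Nx=1/(HS_N)\le1$ and
$$\frac{d}{dN}\frac1{S_N}=-\frac{H^{-2}+S_N'\,\partial_Nx}{S_N^2}\in[-1,2].$$
Together with $x(0,\lambda)=\lambda$, this proves (c). Integrating (4.3) and using $x\le\lambda+N$ proves (d). ∎

The next lemma shows that the cost of adding coordinates cannot be avoided by timing.

**Lemma 4.2.** *Suppose $\limsup p_t/(nt)<1$. There is an integer $M$ such that, as $t\to\infty$ through times with $p_t\ge\sqrt t$, uniformly for $n\le\lambda\le n\log t$,*
$$\int_0^{Mnt}v(u,\lambda)\,du\ge(1-o(1))\,p_t\log p_t .$$

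*Proof.* Write $H_u=H(u,x(u,\lambda))$. Between jumps of $p$ we have $\dot x=H_u\,\partial_ux$ and $\partial_uH_u=\partial_ux-1$. Hence $\ddot x-\dot x=\partial_u(H_u\dot x)$, which means
$$\dot v=\partial_u\big(H_u(1+v)\big).$$
At a jump of $p$, the quantity $H_u(1+v)$ increases by at least the size of the jump. Integrating in $u$ and using $1+v\le H_u/\lambda$, we find for all $N$ and $\lambda$ that
$$\frac{d}{ds}\int_0^Nv\,du\le \frac{H_N^2}{\lambda}-p(N). \tag{4.4}$$
Moreover, $\dot H_N=1/S_N\le H_N$, so $H_N/\lambda$ is nonincreasing in $\lambda$.

We now choose a good endpoint $N$. Let $N_0=nt$, and fix $M$ such that $MN_0-p(MN_0)\ge3N_0$ for large $t$. We may assume $\int_0^{MN_0}(1+v)\,du\le N_0\log^2t$, since otherwise the claim already holds.

Because $x(MN_0,\lambda)>3N_0$ and $x(N_0,\lambda)\le\lambda+N_0$, the function $x$ increases by at least $N_0$ on $[N_0,MN_0]$. As $\partial_ux\le1$, the subset on which $\partial_ux\ge1/(2M)$ has measure at least $N_0/2$. This subset contains a point $N$ with $1+v(N,\lambda)\le2\log^2t$. By Lemma 4.1(c), $H_N/\lambda\le4M\log^2t$.

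At this $N$, for every ridge $\mu\ge\lambda$, the right side of (4.4) is at most $C\mu\log^4t-p_t$. Integrate in $\log\mu$ from $\mu=\lambda$ to $\mu=p_t/\log^4t$, and use $v\ge0$ at the upper endpoint. This gives
$$\int_0^Nv(u,\lambda)\,du\ge p_t\big(\log p_t-O(\log\log t)\big).\qquad ∎$$

We next connect $v$ with the random design. Define
$$U(W,\lambda)=\operatorname{tr}W(\lambda I+W)^{-2},\qquad Z_\ell(\lambda)=\lambda+\ell-\operatorname{tr}W_\ell(\lambda I+W_\ell)^{-1}.$$
Neither quantity is affected by zero padding, and $\dot Z_\ell=\lambda(1+U(W_\ell,\lambda))>0$. In the next two lemmas, the constants depend only on $r$ and the moment bounds.

**Lemma 4.3.** *Let $N$ be a positive integer, $x>x_*(N)$, $S=S_N(x)$, $0<\varepsilon\le1$ and $r\ge1$. With probability at least $1-C_r(S/\varepsilon^2)^r$, the equation $Z_N(\lambda)=x$ has a root, and this root satisfies $|\log\lambda-\psi_N(x)|\le\varepsilon$.*

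*Proof.* We may assume $S\le\varepsilon^2/3$. Put $h_\ell=x+p(\ell)-\ell+1$. Since $h_\ell-1\le H(u,x)\le h_\ell$ on $(\ell-1,\ell]$,
$$\sum_{\ell\le N}h_\ell^{-2}\le S,\qquad \Big|\log x-\sum_{\ell\le N}h_\ell^{-1}-\psi_N(x)\Big|\le S. \tag{4.5}$$
Starting from $s_0=\log x$, we construct $s_\ell$, depending only on $z_1,\dots,z_\ell$, such that $Z_\ell(e^{s_\ell})=x$.

**(1) Adding one row.** Suppose $s_{\ell-1}$ has been constructed. Pad $W=W_{\ell-1}$ to size $p(\ell)$, and write $z=z_\ell$, $h=h_\ell$ and $G=(\lambda I+W)^{-1}$. Put
$$g=\lambda+\lambda z^\top Gz,\qquad\text{so that}\qquad \dot g=\lambda+\lambda z^\top WG^2z .$$
The Sherman–Morrison formula gives
$$Z_\ell=Z_{\ell-1}+\dot g/g. \tag{4.6}$$
Each of $g$, $\dot g$ and $\dot Z_{\ell-1}$ is a nonnegative combination of the functions $\lambda$, $\lambda/(\lambda+\mu)$ and $\lambda\mu/(\lambda+\mu)^2$, with $\mu\ge0$. Their logarithms are therefore $1$-Lipschitz in $s$.

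Evaluate at $s=s_{\ell-1}$, and let $\mathbb E'$ denote expectation given the previous rows. The vector $z$ is white on the whole padded space. Hence
$$\mathbb E'g=\lambda+\lambda\operatorname{tr}G=h,\qquad \mathbb E'\dot g=\dot Z_{\ell-1}.$$
Set $\alpha=\dot g/\dot Z_{\ell-1}$ and $\beta=g/h$, both of conditional mean one. The matrices $A=\lambda WG^2$ and $B=\lambda G$ satisfy
$$A\ge0,\qquad \|A\|_F\le\operatorname{tr}A\le\dot Z_{\ell-1},\qquad 0\le B\le I,\qquad \|B\|_F^2\le h.$$
The conditional covariance of $z^\top Az$ and $z^\top Bz$ equals
$$2\operatorname{tr}AB+\sum_q\big(\mathbb E(z^{[q]})^4-3\big)A_{qq}B_{qq}=O(\operatorname{tr}A).$$
With Lemma 2.1, we obtain the conditional bounds
$$\|\alpha\|_r\le C_r,\qquad \|\beta-1\|_r\le C_rh^{-1/2},\qquad |\mathbb E'\alpha(\beta-1)|\le C/h. \tag{4.7}$$

**(2) Moving the ridge.** Let $\eta=\alpha/(h\beta)$. By (4.6) and the Lipschitz property, for $d\ge0$,
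$$\eta e^{-2d}-(e^d-1)\le\frac{Z_\ell(e^{s_{\ell-1}-d})-x}{\dot Z_{\ell-1}(e^{s_{\ell-1}})}\le\eta e^{2d}-(1-e^{-d}).$$
Thus there is an absolute constant $\eta_0>0$ such that, if $\eta\le\eta_0$, the root $s_\ell$ exists and $|s_{\ell-1}-s_\ell-\eta|\le9\eta^2$.

Say that step $\ell$ *fails* if $\beta<1/2$ or $\alpha>\eta_0h/2$, and stop at the first failure. By (4.7), the probability that some step fails is at most $C_r\sum h_\ell^{-2r}\le C_rS^r$.

At a successful step, use the identity $1/\beta=2-\beta+(\beta-1)^2/\beta$. Together with (4.7), it gives
$$\Big|s_{\ell-1}-s_\ell-\frac1{h_\ell}-\frac{\Delta_\ell}{h_\ell}\Big|\le\frac{Y_\ell}{h_\ell^2}, \tag{4.8}$$
where
$$\Delta_\ell=\alpha(2-\beta)-\mathbb E'\alpha(2-\beta),\qquad Y_\ell=C\big(1+\alpha^2+\alpha h(\beta-1)^2\big).$$
Set both variables to zero at all steps after a failure. Both sequences are moment-bounded, and the $\Delta_\ell$ are martingale differences. The inequalities of Burkholder and Minkowski give
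$$\Big\|\sum\Delta_\ell/h_\ell\Big\|_{2r}\le C_r\sqrt S,\qquad \Big\|\sum Y_\ell/h_\ell^2\Big\|_{2r}\le C_rS .$$
Sum (4.8), use (4.5), and apply Markov's inequality. ∎

**Lemma 4.4.** *For every schedule, every positive integer $N$ and every $\lambda\ge1$,*
$$\|U(W_N,\lambda)-v(N,\lambda)\|_r\le C_r\,\lambda^{-1/4}\big(1+v(N,\lambda)\big)^{3/4}.$$

*Proof.* Put $S=1/(\lambda(1+v))\le1$ and $Q=S\dot Z_N(\lambda)=(1+U)/(1+v)$. We must show that $\|Q-1\|_r\le C_rS^{1/4}$.

For $0<\varepsilon\le1/4$, apply Lemma 4.3 with accuracy $\varepsilon^2$ at the points $x(N,\lambda)$ and $x(N,\lambda e^\varepsilon)$. By Lemma 4.1(b), these points differ by $(1+O(\varepsilon))\varepsilon/S$. The logarithms of the two roots differ by $(1+O(\varepsilon))\varepsilon$ and lie within $2\varepsilon$ of $\log\lambda$. The mean value theorem and the Lipschitz property of $\log\dot Z_N$ give
$$\mathbb P(|Q-1|>C\varepsilon)\le C_r(S/\varepsilon^4)^r .$$

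For $L\ge1$, apply Lemma 4.3 with accuracy $1$ at $x(N,L\lambda)$ and $x(N,e^3L\lambda)$. At both points, $S_N\le\min(S,1/L)\le\sqrt{S/L}$ by Lemma 4.1(a). The points differ by at most $CL^2/S$. The logarithms of the roots differ by at least $1$ and lie within $\log L+4$ of $\log\lambda$. Hence
$$\mathbb P(Q>CL^3)\le C_r(S/L)^{r/2}.$$
Both tail bounds hold for every $r\ge1$. Integrating them proves the claim. ∎

To pass to the network, define
$$V_{t,i}(\lambda)=\sum_{\ell\le nt}\omega_\ell^2\,\|(\lambda I+W^\omega)^{-1}z_\ell\|^2,$$
which is nonincreasing in $\lambda$.

**Lemma 4.5.** *We have $|\operatorname{tr}P_{t,i}-\operatorname{tr}(I+W_{nt}/n)^{-1}|\le C$. For $\lambda\ge1$,*
$$\|V_{t,i}(\lambda)-v(nt,n\lambda)\|_r\le C_r\,\lambda^{-1/4}\big(1+v(nt,n\lambda)\big)^{3/4}.$$

*Proof.* For arbitrary nonnegative weights, $G=(\lambda I+W^\omega)^{-1}$ satisfies $\omega_\ell z_\ell^\top Gz_\ell\le1$. Thus (4.1) gives
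$$\Big|V_{t,i}(\lambda)-\frac1nU(W^\omega,\lambda)\Big|\le\sum_\ell\Big|\omega_\ell-\frac1n\Big|\,\omega_\ell z_\ell^\top G^2z_\ell\le\frac C\lambda .$$

Now replace the weights by $1/n$, one at a time. Raising the weight of a vector $z$ from $a$ to $a'$ decreases $\operatorname{tr}G$ by
$$\frac{(a'-a)z^\top G_a^2z}{1+(a'-a)z^\top G_az}\le\frac{a'-a}{\lambda}\,z^\top G_{a'}z\le\frac{a'-a}{\lambda a'} .$$
The change in $U$ is no larger, since
$$|\partial_aU|=|z^\top(\lambda I-W^\omega)G^3z|\le z^\top G^2z=-\partial_a\operatorname{tr}G.$$
In each replacement, the larger weight is at least $1/n$. By (4.1), the total changes in $\operatorname{tr}G$ and $U$ are therefore at most $C/\lambda$. Finally, $n^{-1}U(W_{nt}/n,\lambda)=U(W_{nt},n\lambda)$, and Lemma 4.4 applies. ∎

### 4.3. Parameter estimation error

**Theorem 4.6.** *For every schedule, agent $i$ and $\delta>0$, there is a moment-bounded sequence $Y_t$ such that*
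$$|e_{t,i}-\sigma^2v_t|\le\delta v_t+Y_t .$$

*Proof.* Write $P=P_{t,i}$ and $V=V_{t,i}(1)$. Then $\|\xi_{t,i}\|^2=\zeta^\top\Gamma\zeta$, where $\Gamma_{\ell\ell'}=\omega_\ell\omega_{\ell'}z_\ell^\top P^2z_{\ell'}$. The nonzero eigenvalues of $\Gamma$ are those of
$$P\Big(\sum_\ell\omega_\ell^2z_\ell z_\ell^\top\Big)P\le P\le I.$$
Thus $0\le\Gamma\le I$, $\operatorname{tr}\Gamma=V$ and $\|\Gamma\|_F^2\le\min(V,\operatorname{tr}P^2)$. Applying Lemma 2.1 conditionally on the $z_\ell$, we obtain
$$\Big|\,\|\xi_{t,i}\|^2-\sigma^2V-\sum_\ell\rho_\ell\Gamma_{\ell\ell}\Big|\le\min(V,\operatorname{tr}P^2)^{1/2}\,Y_t. \tag{4.9}$$
Since $\rho_\ell\to0$, we have $\sum\rho_\ell\Gamma_{\ell\ell}\le\delta V+C_\delta$ for every $\delta>0$. Lemma 4.5 gives $|V-v_t|\le(1+v_t)^{3/4}Y_t$. The claim follows from (3.1), the bound $\|b_{t,i}\|\le C$ and Young's inequality. ∎

**Corollary 4.7.** *Let $p_t=\gamma nt+O(1)$ with $\gamma>0$, and put $\nu=\min(\gamma,1/\gamma)$. Then $e_{t,i}\sim\sigma^2v_t$ almost surely, and*
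$$v_t\sim\begin{cases}(1-\nu)\,(|1-\gamma|\,t)^{\nu},&\gamma\ne1,\\ t/\log^2t,&\gamma=1.\end{cases}$$

*Proof.* First replace $p(u)$ by $\gamma u$, and write $x=nX$ and $N=nt$. For $\gamma\ne1$, the equation $\psi_N(x)=\log n$ and the value of $S_N$ become
$$X-(1-\gamma)t=X^\gamma,\qquad nS_N=\frac{X^{-\gamma}-\gamma X^{-1}}{1-\gamma}.$$
Hence $X\sim(1-\gamma)t$ if $\gamma<1$, and $X\sim((\gamma-1)t)^{1/\gamma}$ if $\gamma>1$. For $\gamma=1$, they become $X\log X=t$ and $nS_N=(1+\log X)/X$. In each case $1/(nS_N)$ has the stated asymptotics.

At this $x$, the minimum of $H$ over $[0,N]$ tends to infinity. Restoring the true $p(u)$ changes $H$ by $O(1)$. It therefore changes $S_N$ by a factor $1+o(1)$ and $\psi_N$ by $O(S_N)=o(1)$. Lemma 4.1(b) transfers the asymptotics to the true root. Theorem 4.6 and Lemma 2.2 finish the proof. ∎

**Remark 4.2.** For a rectangular design with $p$ columns, (4.2) reads $x(x+p-N)/(x+p)=\lambda$. For fixed $\lambda$ and $p/N\to\gamma<1$, this gives $v\to\gamma/(1-\gamma)$, in agreement with [6]. The divergence in Corollary 4.7 is thus caused by the padding.

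### 4.4. Regret analysis

**Theorem 4.8.** *For every schedule, agent $i$ and $\varepsilon>0$,*
$$\bar R_{t,i}=(\sigma^2+o(1))\,\frac1t\sum_{k<t}v_k+o(\log^\varepsilon t)\qquad\text{a.s.}$$

*Proof.* Given the first $k$ rounds of data, $R_{k+1,i}$ has mean $e_{k,i}$ and second moment at most $Ce_{k,i}^2$. By Theorem 4.6, the martingale differences $R_{k+1,i}-e_{k,i}$ have variances at most $C(1+v_k)^2$.

Let $T_k=\sum_{l=0}^k(1+v_l)$. We have $v_0=0$, and Lemma 4.1(c) gives $|v_k-v_{k-1}|\le2$. Hence $(1+v_k)^2\le CT_k$, and
$$\sum_k\frac{(1+v_k)^2}{T_k^2}\le C\sum_k\frac{1+v_k}{T_k^{3/2}}<\infty .$$
Martingale convergence and Kronecker's lemma yield
$$\sum_{k\le t}(R_{k+1,i}-e_{k,i})=o(T_t)\qquad\text{a.s.} \tag{4.10}$$
Sum the bound of Theorem 4.6, apply Lemma 2.2, and let $\delta$ tend to zero along a sequence. ∎

**Corollary 4.9.** *The following hold almost surely for every agent.*

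(i) *If $p_t=\gamma nt+O(1)$ with $\gamma>0$, and $\nu=\min(\gamma,1/\gamma)$, then*
$$\bar R_{t,i}\sim\begin{cases}\sigma^2\,\dfrac{1-\nu}{1+\nu}\,(|1-\gamma|\,t)^\nu,&\gamma\ne1,\\[6pt] \dfrac{\sigma^2t}{2\log^2t},&\gamma=1.\end{cases}$$

(ii) *If $0<\gamma<1$ and $p_t=\lceil\gamma n2^{\lceil\log_2t\rceil}\rceil$, then $\bar R_{t,i}=O(\log t)$.*

(iii) *If $0<\liminf p_t/(nt)\le\limsup p_t/(nt)<1$, then $\liminf\bar R_{t,i}/\log t>0$.*

*Proof.* By Theorem 4.8, it suffices to estimate $\sum v_k$. Part (i) follows from Corollary 4.7. Part (iii) follows from Lemma 4.2 with $\lambda=n$, because Lemma 4.1(c) gives $\int_0^{nt}v(u,n)\,du=n\sum_{k\le t}v_k+O(t)$.

For (ii), integration between consecutive jumps of $p$ gives
$$e^{\psi_N(x)}=H(N,x)\prod_u\frac{H(u,x)}{H(u,x)+p(u+)-p(u)},$$
where $u$ runs over the jump points in $[0,N)$. Let $N_j=n2^j$, let $N=nt\in(N_j,N_{j+1}]$ with $j$ large, and take $x=x(N,n)$. Then
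$$(1-\gamma)N_j-1\le x\le n+N.$$
At the jumps before $N_j$, we have $H\ge(1-\gamma)N_j/2-1$. These jumps have total size $O(N_j)$, so the product of their factors is bounded away from zero.

Put $a=H(N_j,x)$ and $a'=H(N,x)$, and let $m_j$ be the size of the jump at $N_j$. It follows that $aa'\le C(a+m_j)\le CN_j$. By Lemma 4.1(a), $a,a'\ge1$ and
$$n(1+v_t)\le\min(a,a')\le\frac{CN_j}{\max(1,|a'-a|)} .$$
Since $a'-a=m_j+N_j-nt$, the sum of $v_t$ over $2^j<t\le2^{j+1}$ is $O(j2^j)$. Summing over $j$ proves (ii). ∎

**Remark 4.3.** The schedule in (ii) carries at least $\gamma nt$ coordinates at every time, yet its regret is polynomially smaller than in (i). Part (i) also shows that the bound of [5] is nearly attained without feedback. For random signs, finitely supported $\theta$ and $p_t=nt$, the accumulated regret has order $p_t^2/\log^2t$, against the upper bound $p_t^2\log t$.

We now locate the boundary of vanishing average regret. The error term in Theorem 4.8 is too large at this scale, so a finer argument is needed.

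**Theorem 4.10.**

(i) *Let $p_t=O(t)$. If $\bar R_{t,i}\to0$ in probability for some agent $i$, then $p_t=o(t/\log t)$.*

(ii) *Let $p_t=f(t)+O(1)$, where $f$ is nondecreasing and continuously differentiable, and $f'(t)\log t\to\kappa n$ with $0\le\kappa<\infty$. Then, for every agent,*
$$\bar R_{t,i}\longrightarrow\sigma^2(e^\kappa-1)\qquad\text{a.s.}$$

*In particular, if $p_t=f(t)+O(1)$ with $f$ smooth and concave, the average regret vanishes if and only if $p_t=o(t/\log t)$.*

*Proof of (i).* We first show that, for every fixed integer $M$,
$$\int_0^{Mnt}v(u,n\log t)\,du=o(t). \tag{4.11}$$
Put $\tilde v_k=v(nk,n\log t)$. By Lemma 4.1(c), the integral equals $n\sum_{k\le Mt}\tilde v_k+o(t)$. If (4.11) fails, there are $\delta>0$ and infinitely many $t$ for which the set $\mathcal K=\{k\le Mt:\tilde v_k\ge\delta\}$ satisfies $\sum_{k\in\mathcal K}\tilde v_k\ge\delta t$.

For large such $t$ and every $k\in\mathcal K$, Lemma 4.5 shows that
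$$V_{k,i}(1)\ge V_{k,i}(\log t)\ge\tilde v_k/2$$
with probability at least $1/2$. Given $z_1,\dots,z_{nk}$, the mean of $R_{k+1,i}$ is at least $\|b_{k,i}\|^2+\sigma^2V_{k,i}(1)$. By Lemma 2.1 and $\|\Gamma\|_F\le\operatorname{tr}\Gamma$, its second moment is at most $C(\|b_{k,i}\|^2+V_{k,i}(1))^2$. The Paley–Zygmund inequality gives
$$\mathbb P(R_{k+1,i}\ge\sigma^2\tilde v_k/4)\ge c_0>0 .$$
The $\tilde v_k$-weighted proportion of these events that occur lies in $[0,1]$ and has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. On that event $\bar R_{Mt+1,i}\ge c$, a contradiction. This proves (4.11).

If $p_t\ge\delta t$ infinitely often, then $p_t=O(t)$ and Lemma 4.1(d) give $v(u,n\log t)\ge c$ on $[2nt,3nt]$ at those times. This contradicts (4.11), so $p_t=o(t)$. Now Lemma 4.2 and (4.11) give $p_t\log p_t=o(t)$ along the times with $p_t\ge\sqrt t$. Hence $p_t=o(t/\log t)$.

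*Proof of (ii).* We compute the variance at a slowly growing ridge, and then show that returning to the actual ridge changes little on average.

**(1) The deterministic limit.** Let $F(u)=f(u/n)$, so that $F'(u)\log u\to\kappa$. After changing $F$ by a bounded function, we may assume $F(0)=0$ and $0\le F'\le1/2$. We still have $p(u)=F(u)+O(1)$.

For $K$ larger than a fixed constant, put $x=N-F(N)+K$ and $H_0(u)=x+F(u)-u$. Then $H=H_0+O(1)$ and
$$K+(N-u)/2\le H_0(u)\le K+N-u .$$
Using $H_0'=F'-1$, we obtain
$$\psi_N(x)=\log K-J+O(K^{-1}),\qquad J=\int_0^N\frac{F'}{H_0}\,du,$$
$$S_N(x)=\frac1K+\int_0^N\frac{F'}{H_0^2}\,du+O(K^{-2}).$$
The interval $[0,N/2]$ contributes at most $4F(N/2)/N=o(1)$ to $J$. On $[N/2,N]$, we have $F'=(\kappa+o(1))/\log N$. Consequently,
$$J=o(1)+(\kappa+o(1))\,\frac{\log(H_0(N/2)/K)}{\log N},\qquad KS_N(x)=1+o(1)+O(K^{-1}),$$
uniformly in $K$ as $N\to\infty$. In particular, $J\le C$ and $S_N(x)\le C/K$.

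Suppose that $\lambda\to\infty$ and $\log\lambda=o(\log N)$. The choice $K=\lambda e^\kappa$ gives $\psi_N(x)=\log\lambda+o(1)$. By Lemma 4.1(b),
$$v(N,\lambda)\to e^\kappa-1. \tag{4.12}$$

**(2) Moment bounds.** Take $N=nt$ large. For all $K$ above a fixed constant, $\psi_N(x)\ge\log n+1$. Thus $x(N,n)\le x$, and Lemma 4.1(a) shows that $v_t$ is bounded.

Lemma 4.3 also gives $Z_N(n)\le x$ outside an event of probability $C_rK^{-r}$. Since
$$Z_N(n)=n+N-p_t+\operatorname{tr}(I+W_N/n)^{-1},$$
the last trace is then at most $K+C$. By Lemma 4.5, $\operatorname{tr}P_{t,i}$ is moment-bounded. As $p_k-p_{k-1}=O(1)$, Lemma 2.1 shows that $L_{k,i}=\varphi_{k,i}^\top P^*_{k-1,i}\varphi_{k,i}$ is moment-bounded as well.

**(3) The squared covariance is small on average.** Step 1 of the algorithm decreases the trace of the covariance by
$$D_{k,i}=\frac{\|P^*_{k-1,i}\varphi_{k,i}\|^2}{1+L_{k,i}}\le1 .$$
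Step 2 does not increase the sum of the traces over the agents, because $B\mapsto\operatorname{tr}B^{-1}$ is convex and $\mathcal A$ is doubly stochastic. Each added coordinate increases this sum by $n$. Therefore $\sum_{k\le t}\sum_iD_{k,i}\le np_t=O(t/\log t)$.

By the Cauchy–Schwarz inequality and Lemma 2.2,
$$\sum_{k\le t}\|P^*_{k-1,i}\varphi_{k,i}\|^2\le(np_t)^{1/2}\Big(\sum_{k\le t}(1+L_{k,i})^2\Big)^{1/2}=o(t\log^{-1/3}t)\quad\text{a.s.}$$
The differences $\|P^*_{k-1,i}\varphi_{k,i}\|^2-\operatorname{tr}\big((P^*_{k-1,i})^2\big)$ are martingale differences with bounded variances, so their partial sums are $o(t^{2/3})$ almost surely. Hence
$$\sum_{k\le t}\operatorname{tr}P_{k,i}^2=o(t\log^{-1/3}t)\qquad\text{a.s.} \tag{4.13}$$

Let $\lambda_k=\log^{1/4}(k+e)$. We have $\omega_\ell^2\le\omega_\ell$, and $-\partial_\lambda U(W^\omega,\lambda)\le2\operatorname{tr}P_{k,i}^2$ for $\lambda\ge1$. Thus
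$$0\le V_{k,i}(1)-V_{k,i}(\lambda_k)\le2\lambda_k\operatorname{tr}P_{k,i}^2 .$$
Lemma 4.5 and (4.12) give $|V_{k,i}(\lambda_k)-(e^\kappa-1)|\le o(1)+\lambda_k^{-1/4}Y_k$. By (4.13) and Lemma 2.2,
$$\frac1t\sum_{k\le t}V_{k,i}(1)\to e^\kappa-1\qquad\text{a.s.} \tag{4.14}$$

**(4) Bias and truncation.** Fix $q$. In the matrix with rows $\sqrt{\omega_\ell}z_\ell^\top$, let $a$ be column $q$ and let $B$ consist of the other columns. By the Schur complement formula,
$$1/(P_{t,i})_{qq}=1+a^\top(I+BB^\top)^{-1}a .$$
The inverse on the right is independent of $a$, has norm at most one, and has trace at least $nt-p_t$. All but $O(1)$ entries of $a$ have variance at least $1/(2n)$. By Lemma 2.1, the right side is at least $ct-\sqrt t\,Y_t$ for large $t$. Hence $(P_{t,i})_{qq}\to0$ almost surely.

Since $P_{t,i}^2\le P_{t,i}\le I$ and $\theta\in\ell^2$, it follows that $\|b_{t,i}\|\to0$ and that $\Gamma_{\ell\ell}\to0$ for each fixed $\ell$. Therefore $\sum_\ell\rho_\ell\Gamma_{\ell\ell}=o(1+V_{t,i}(1))$.

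The time average of the right side of (4.9) tends to zero, by (4.13), Lemma 2.2 and the Cauchy–Schwarz inequality. Now (3.1) and (4.14) give
$$\frac1t\sum_{k\le t}e_{k,i}\to\sigma^2(e^\kappa-1)\qquad\text{a.s.}$$
Since $v_t$ is bounded, (4.10) proves (ii).

For the final assertion, concavity gives $p_t=O(t)$ and $f'(t)\le(f(t)-f(1))/(t-1)$. So (i) gives necessity, and (ii) with $\kappa=0$ gives sufficiency. ∎

## 5. An example

Take $n=18$, the network size used in [5]. The table gives the almost sure behavior of $\bar R_{t,i}/\sigma^2$ under Assumption 4.1. Its entries are evaluations of Corollary 4.9 and Theorem 4.10, not simulations.

| Schedule $p_t$ | Isolated agent | Agent in the network |
|---|---|---|
| $\lceil t^{0.99}\rceil$ | $\to0$ | $\to0$ |
| $\lceil t/\log(t+e)\rceil$ | $\to e-1$ | $\to e^{1/18}-1$ |
| $t$ | $\sim t/(2\log^2t)$ | $\sim\frac{17}{19}(17t/18)^{1/18}$ |
| $9t$ | $\sim\frac45(8t)^{1/9}$ | $\sim\frac13(t/2)^{1/2}$ |
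| $18t$ | $\sim\frac{17}{19}(17t)^{1/18}$ | $\sim t/(2\log^2t)$ |

The last column is the same for every graph satisfying Assumption 4.2. The last two rows show that cooperation can be harmful. In general, for $p_t=at+O(1)$ and $n\ge2$, cooperation raises the exponent of the regret exactly when $a>\sqrt n$. Replacing $9t$ by the larger schedule $9\cdot2^{\lceil\log_2t\rceil}$ lowers the network's average regret from order $\sqrt t$ to $O(\log t)$.

## 6. Concluding Remarks

For white regressors, zero-padded distributed LS has critical dimension $t/\log t$, a logarithmic factor below that of refitted LS. Above this scale, the regret depends strongly on when the coordinates are added as well as on how many there are.

Two questions remain open. The sufficiency part of Theorem 4.10 covers smooth schedules, and we have not characterized the irregular schedules with vanishing average regret. Our proofs also use independence of the regressor entries, so they do not cover the shift-structured regressors of ARX($\infty$) systems.
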